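\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{rem}{Remark}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\ub}{\underline{\beta}}
\newcommand{\ua}{\underline{\alpha}}
\newcommand{\head}[1]{\par\medskip\noindent\textbf{[#1]}: }

\title{An elementary proof of the two large deviation bounds\\
of quantum estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hayashi proved that the best large deviation rate in one-parameter quantum
estimation is given by the Kubo--Mori--Bogoljubov (KMB) Fisher information for
weakly consistent estimators, and by the symmetric logarithmic derivative (SLD)
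Fisher information for strongly consistent ones. We give a short proof from
linear algebra, Chebyshev's inequality and the classical theorem of Cram\'er.
The same tools yield his results on the order of limits.
\end{abstract}

\section{Introduction}

Classical Fisher information is both the variance of the logarithmic derivative
and the second derivative of the relative entropy. For a family $\{\rho_t\}$ of
positive definite density matrices, these descriptions give different
quantities. The first gives the SLD Fisher information
\begin{equation}\label{sld}
J_t:=\Tr\rho_tL_t^2,\qquad \tfrac12(L_t\rho_t+\rho_tL_t)=\rho_t',
\end{equation}
and the second gives the KMB Fisher information
\[
\tilde J_t:=\Tr\rho_t'\,(\log\rho_t)'.
\]

Nagaoka \cite{Nag} proposed comparing them through the tail probability of an
estimator, and obtained the bound $\tilde J/2$ for weakly consistent estimators.
Hayashi \cite[Theorem 15]{Hay} proved that this bound is sharp, and that the
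sharp bound falls to $J/2$ under a uniformity condition called strong
consistency. See \cite[Chapter 6]{Book} for a textbook discussion.

The heaviest part of Hayashi's proof is the attainment of $\tilde J/2$ at a
point $\theta$. He computes a pilot estimate $s$ and keeps it only if a test
prefers $\rho_s$ to $\rho_\theta$, somewhat as in Hodges' superefficient
estimator. The difficulty is that the true state is not exactly $\rho_s$. He
meets it with a measurement built from the irreducible decomposition of the
tensor power, which he analyzes by pinching inequalities, operator monotonicity
and moderate deviation estimates. His result on the order of limits needs
another construction, based on curved exponential families.

Our proof rests on the observation that a test made of typical projections of
width $\eta$ tolerates an error of order $\eta$ in the state, by Chebyshev's
inequality. It is therefore enough to let $\eta$ shrink more slowly than the
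error of the pilot. The estimator attaining $J/2$ serves as the pilot. If the
test is skipped whenever the pilot is close to $\theta$, strong consistency is
preserved, and this gives the result on the order of limits. We use no
representation theory, and we assume neither the monotonicity of quantum
relative entropy nor the quantum Stein lemma.

The following ingredients are borrowed, although we prove what we need of them.
The pilot-and-test design, the measurement of the SLD and the subdivision in
section \ref{s:strong} come from \cite{Hay}. The test in Lemma \ref{l:test},
with its analysis when the state is known exactly, is due to Bjelakovi\'c and
Siegmund-Schultze \cite{BS}. The operator in Lemma \ref{l:aff} is that of Fuchs
and Caves \cite{FC}; for its relation to the SLD see also \cite{FY}. The closest
recent work known to us is that of Grootveld, Maloney, Pollack and Wu
\cite[Theorem 1.1]{GMPW}. They check a tomographic estimate by repeated Stein
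tests on blocks, as we do in section \ref{s:order}. Their protocol is tailored
to one pair of states, and their proof invokes the quantum Stein lemma and a
contraction principle for discontinuous maps.

Section \ref{s:cl} recalls the classical facts, and section \ref{s:main} states
the results. Sections \ref{s:lem}--\ref{s:att} contain the whole proof of the
main theorem. Section \ref{s:order} and the appendix treat the companion results.

\section{Review of classical large deviation theory}\label{s:cl}

Let $X$ be a real random variable with $|X|\le b$, mean $\mu$ and variance
$V>0$, and let $\bar X_n$ be the average of $n$ independent copies. Put
$\Lambda(\lambda):=\log\mathbb{E}\,e^{\lambda(X-\mu)}$ and
$I(x):=\sup_\lambda(\lambda x-\Lambda(\lambda))$. The function $\Lambda$ is
convex, with $\Lambda(0)=\Lambda'(0)=0$, $\Lambda''(0)=V$ and
$|\Lambda'''|\le(2b)^3$. Hence $I$ is finite and continuous near $0$, and
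\begin{equation}\label{quad}
I(x)=\frac{x^2}{2V}+O(|x|^3).
\end{equation}
Cram\'er's theorem \cite[Theorem 2.2.3]{DZ} gives, for small $x>0$ and any
$y\in(x,\infty]$,
\begin{equation}\label{cramer}
\lim_{n\to\infty}\frac{-1}{n}\log\Prob\{x<\pm(\bar X_n-\mu)<y\}=I(\pm x).
\end{equation}
The range of $x$ and the constant in \eqref{quad} depend only on $b$ and on a
lower bound for $V$. We call a limit as in \eqref{cramer} the \emph{exponent}
of the event.

\section{Outline of the results}\label{s:main}

Let $\cH$ have finite dimension $k$, let $\Theta\subset\mathbb R$ be open, and
let $\rho_t$ $(t\in\Theta)$ be states on $\cH$. Intervals with endpoints are
covered by Remark \ref{r:end}. We fix $\theta\in\Theta$ and write
$\sigma:=\rho_\theta$.

\head{Assumption 1} The family is continuously differentiable, and every
$\rho_t$ is positive definite.

\head{Assumption 2} The function $\mu(t):=\Tr\rho_tL_\theta$ is injective on
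$\Theta$.

\medskip\noindent
These are the first two assumptions of \cite[Theorem 15]{Hay}. Its third
assumption will not be needed.

A sequence of estimators $\vec M=\{M^n\}$ consists of positive operator valued
measures (POVMs) on $\cH^{\otimes n}$ with real outcome $\hat\theta$. Writing
$\Prob_t$ for probabilities in the state $\rho_t^{\otimes n}$, we put
\[
\ub(\vec M,t,\epsilon):=\liminf_{n\to\infty}\frac{-1}{n}
\log\Prob_t\{|\hat\theta-t|>\epsilon\},\qquad
\ua(\vec M,t):=\liminf_{\epsilon\to0}\frac{\ub(\vec M,t,\epsilon)}{\epsilon^2}.
\]
The quantities $\beta$ and $\alpha$ are defined with upper limits throughout.

\begin{defi}\textbf{[Consistency conditions]}:
$\vec M$ is \emph{weakly consistent} (WC) if
$\Prob_t\{|\hat\theta-t|>\epsilon\}\to0$ for all $t\in\Theta$ and $\epsilon>0$.
It is \emph{strongly consistent} (SC) \emph{at} $\theta$ if, in addition,
$\ub(\vec M,t,\epsilon)/\epsilon^2$ converges as $\epsilon\to0$ to a continuous
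function of $t$, uniformly in a neighborhood of $\theta$.
\end{defi}

We abbreviate
\[
D(t):=\Tr\rho_t(\log\rho_t-\log\sigma),\qquad
d(\epsilon):=\inf\{D(t): t\in\Theta,\ |t-\theta|>\epsilon\}.
\]

\begin{thm}[Hayashi {\cite[Theorems 13 and 15]{Hay}}]\label{t:main}
Under Assumptions 1 and 2,
\begin{align}
\max_{\vec M:\,\mathrm{WC}}\alpha(\vec M,\theta)
=\max_{\vec M:\,\mathrm{WC}}\ua(\vec M,\theta)&=\frac{\tilde J_\theta}{2},
\label{wc}\\
\max_{\vec M:\,\mathrm{SC\ at\ }\theta}\ua(\vec M,\theta)&=\frac{J_\theta}{2}.
\label{sc}
\end{align}
Moreover, every WC sequence has $\beta(\vec M,\theta,\epsilon)\le d(\epsilon)$,
and a single WC sequence has $\ub(\vec M,\theta,\epsilon)=d(\epsilon)$ for all
$\epsilon>0$.
\end{thm}

Any mixture of upper and lower limits lies between $\ua$ and $\alpha$, so
\eqref{wc} covers these variants too.

Call an estimator \emph{$m$-adaptive} if it measures successive blocks of $m$
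systems (the last may be shorter), each by a POVM chosen from the earlier
outcomes. The labels $m$-AWC and $m$-ASC denote $m$-adaptive sequences that are
WC and SC at $\theta$, respectively.

\begin{thm}[Hayashi {\cite[sections 8 and 9]{Hay}}]\label{t:order}
Under Assumptions 1 and 2, for every $\epsilon>0$,
\begin{equation}\label{ord1}
\sup_{\vec M:\,\mathrm{SC\ at\ }\theta}\ub(\vec M,\theta,\epsilon)
=\lim_{m\to\infty}\ \sup_{\vec M:\,m\text{-}\mathrm{ASC}}
\ub(\vec M,\theta,\epsilon)=d(\epsilon),
\end{equation}
and $d(\epsilon)/\epsilon^2\to\tilde J_\theta/2$ as $\epsilon\to0$. In contrast,
for every fixed $m$,
\begin{equation}\label{ord2}
\lim_{\epsilon\to0}\ \sup_{\vec M:\,m\text{-}\mathrm{AWC}}
\frac{\ub(\vec M,\theta,\epsilon)}{\epsilon^2}=\frac{J_\theta}{2}.
\end{equation}
The same equations hold for $\beta$.
\end{thm}

\section{Non-asymptotic preparations}\label{s:lem}

The first two lemmas show where the two Fisher informations enter.

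\begin{lem}\label{l:d}
As $\epsilon\to0$, $d(\epsilon)=\tilde J_\theta\epsilon^2/2+o(\epsilon^2)$.
\end{lem}

\begin{proof}
Since $\Tr\rho_t'=0$, we have
$D'(t)=\Tr\rho_t'(\log\rho_t-\log\sigma)=(t-\theta)(\tilde J_\theta+o(1))$.
Thus $D(t)=(t-\theta)^2(\tilde J_\theta/2+o(1))$ as $t\to\theta$.

Outside any neighborhood of $\theta$, the continuous injection $\mu$ stays away
from $\mu(\theta)$, so $\rho_t$ stays away from $\sigma$. The relative entropy
with respect to $\sigma$ is continuous on the compact set of states and positive
except at $\sigma$. Hence $D$ has a positive lower bound outside the
neighborhood, and these points do not affect $d(\epsilon)$ for small $\epsilon$.
\end{proof}

\begin{lem}\label{l:aff}
There is a function $F(t)=1-J_\theta(t-\theta)^2/8+o((t-\theta)^2)$ such that,
for all $n$, every finite POVM $\{M_j\}$ on $\cH^{\otimes n}$ satisfies
\[
\sum_j\sqrt{\Tr\sigma^{\otimes n}M_j}\,\sqrt{\Tr\rho_t^{\otimes n}M_j}
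\ \ge\ F(t)^n .
\]
\end{lem}

\begin{proof}
The positive matrix
$G_t:=\sigma^{-1/2}(\sigma^{1/2}\rho_t\sigma^{1/2})^{1/2}\sigma^{-1/2}$
is differentiable in $t$, with $G_t\sigma G_t=\rho_t$ and $G_\theta=\one$.
Differentiating the first identity and comparing with \eqref{sld} gives
$G_\theta'=L_\theta/2$. Since $\Tr\sigma G_t^2=1$, the function
\[
F(t):=\Tr\sigma G_t=1-\tfrac12\Tr\sigma(G_t-\one)^2
\]
has the stated expansion. With $W:=(\sigma^{\otimes n})^{1/2}$ we have
$F(t)^n=\sum_j\Tr(M_j^{1/2}W)^*(M_j^{1/2}G_t^{\otimes n}W)$. Apply the
Cauchy--Schwarz inequality to each term.
\end{proof}

A \emph{test} is an operator $0\le A\le\one$; it accepts a state $\rho$ with
probability $\Tr\rho A$. The point of the next lemma is that a test designed for
$s$ also accepts a nearby $t$.

\begin{lem}\label{l:test}
There are positive constants $C$ and $c_t$ $(t\in\Theta)$ with the following
property. Let $m\ge1$, $0<\eta\le1$ and $\gamma:=C/(\eta\sqrt m)$. For each
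$s\in\Theta$ there is a test $A=A(s,m,\eta)$ on $\cH^{\otimes m}$ such that
\begin{align}
\Tr\sigma^{\otimes m}A&\le e^{-m(D(s)-2\eta)},\label{ta}\\
\Tr\rho_t^{\otimes m}A&\ge1-2\gamma\qquad\text{whenever }|s-t|\le c_t\eta.
\label{tb}
\end{align}
Conversely, every test $B$ on $\cH^{\otimes m}$ and every $t\in\Theta$ satisfy
\begin{equation}\label{tc}
\sqrt{e^{m(D(t)+2\eta)}\Tr\sigma^{\otimes m}B}\ \ge\
\sqrt{\Tr\rho_t^{\otimes m}B}-\gamma .
\end{equation}
\end{lem}

\begin{proof}
Put $a:=\Tr\rho_s\log\rho_s$ and $b:=\Tr\rho_s\log\sigma$, so that $a-b=D(s)$.
Define the spectral projections
\[
P:=\bigl\{|\tfrac1m\log\rho_s^{\otimes m}-a|\le\eta\bigr\},\qquad
Q:=\bigl\{|\tfrac1m\log\sigma^{\otimes m}-b|\le\eta\bigr\},
\]
and let $A:=QPQ$. Then \eqref{ta} follows from
$Q\sigma^{\otimes m}Q\le e^{m(b+\eta)}\one$ and $\Tr P\le e^{-m(a-\eta)}$.

In the state $\rho_t^{\otimes m}$, each of the observables
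$\frac1m\log\rho_s^{\otimes m}$ and $\frac1m\log\sigma^{\otimes m}$ is an average
of $m$ i.i.d.\ variables. Their means, $\Tr\rho_t\log\rho_s$ and
$\Tr\rho_t\log\sigma$, differ from $a$ and $b$ by $O(|s-t|)$ as $s\to t$. At
$s=t$ the second moments of the variables are less than
$v:=k+\|\log\sigma\|^2$, because $x\log^2x<1$ on $(0,1]$. So we can choose $c_t$
such that, for $|s-t|\le c_t\eta$, the means are within $\eta/2$ of $a$ and $b$
and the second moments are at most $v$.

Let $C:=4\sqrt v$ and $W:=(\rho_t^{\otimes m})^{1/2}$. In the Hilbert--Schmidt
norm, Chebyshev's inequality reads $\|(\one-P)W\|_2\le\gamma/2$ and
$\|(\one-Q)W\|_2\le\gamma/2$. Since $\one-PQ=(\one-P)+P(\one-Q)$, and likewise
with $P$ and $Q$ exchanged,
\[
\|W-PQW\|_2\le\gamma,\qquad \|W-QPW\|_2\le\gamma .
\]
The first bound gives $\Tr\rho_t^{\otimes m}A=\|PQW\|_2^2\ge1-2\gamma$, which is
\eqref{tb}.

For \eqref{tc}, take $s=t$. Then
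\[
QP\rho_t^{\otimes m}PQ\le e^{m(a+\eta)}Q\le e^{m(D(t)+2\eta)}\sigma^{\otimes m}.
\]
So the left side of \eqref{tc} is at least
$\|B^{1/2}QPW\|_2\ge\|B^{1/2}W\|_2-\gamma$.
\end{proof}

\section{The upper bound for weakly consistent estimators}\label{s:weak}

\begin{prop}[Nagaoka \cite{Nag}]\label{p:weak}
If $\vec M$ is WC, then $\beta(\vec M,\theta,\epsilon)\le d(\epsilon)$ for all
$\epsilon>0$.
\end{prop}

\begin{proof}
Let $|t-\theta|>\epsilon$ and $B_n:=M^n\{|\hat\theta-\theta|>\epsilon\}$.
Consistency at $t$ gives $\Tr\rho_t^{\otimes n}B_n\to1$. By \eqref{tc} with
$m=n$, we get $\beta(\vec M,\theta,\epsilon)\le D(t)+2\eta$ for every
$\eta\in(0,1]$.
\end{proof}

\section{The upper bound for strongly consistent estimators}\label{s:strong}

\begin{prop}\label{p:strong}
If $\vec M$ is SC at $\theta$, then $\ua(\vec M,\theta)\le J_\theta/2$.
\end{prop}

\begin{proof}
Let $0<a<\ua(\vec M,\theta)$. There is $r>0$ with $\ub(\vec M,t,x)\ge ax^2$ for
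$|t-\theta|\le r$ and $0<x\le r$. Approaching $x$ from below, we see that a set
at distance at least $x\in[0,r]$ from such a $t$ has $\Prob_t$-probability at
most $e^{-nax^2+o(n)}$.

Take $t=\theta+\delta$ with $0<\delta\le r$. Cut the real line at the points
$\theta+j\delta/N$ $(0<j<N)$ into intervals $E_0,\dots,E_{N-1}$. The distances
from $E_j$ to $\theta$ and to $t$ are $j\delta/N$ and $(N-1-j)\delta/N$, and the
sum of their squares is at least $(1-1/N)^2\delta^2/2$. Lemma \ref{l:aff} yields
\[
F(t)^n\le\sum_j\sqrt{\Prob_\theta(E_j)\,\Prob_t(E_j)}
\le N\exp\Bigl(-\frac{na\delta^2}{4}\Bigl(1-\frac1N\Bigr)^2+o(n)\Bigr).
\]
Letting $n\to\infty$ and then $N\to\infty$, we obtain
$a\delta^2/4\le-\log F(t)=J_\theta\delta^2/8+o(\delta^2)$. Hence
$a\le J_\theta/2$.
\end{proof}

This proof does not use weak consistency, so \eqref{sc} holds whether or not
that condition is counted as part of strong consistency.

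\section{Attainability of the two bounds}\label{s:att}

\subsection{The SLD bound}

\begin{prop}\label{p:S}
The sequence $\vec S$ constructed below is SC at $\theta$, with
$\ua(\vec S,\theta)=J_\theta/2$. It converges in probability uniformly on compact
subsets of $\Theta$.
\end{prop}

\head{Construction of $\vec S$} Measure $L_\theta$ on each system, and let
$\bar X_n$ be the average outcome. Report $S_n:=\mu^{-1}(\bar X_n)$ if
$\bar X_n\in\mu(\Theta)$, and $S_n:=\theta$ otherwise.

\begin{proof}
In the state $\rho_t$, an outcome has mean $\mu(t)$ and a variance $V(t)$ that is
continuous in $t$. We have $V(t)>0$, because $\rho_t>0$ and $L_\theta$ is not a
scalar by Assumption 2. By \eqref{sld}, $\mu(\theta)=0$ and
$\mu'(\theta)=V(\theta)=J_\theta$.

Let $t$ range over a compact set, and let $x>0$ be small. The interval
$\Delta_x:=\mu([t-x,t+x])$ has endpoints $\mu(t\pm x)$ and contains $\mu(t)$ in
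its interior. We have
\begin{equation}\label{sand}
\{\bar X_n\in\Delta_{2x}\setminus\Delta_x\}\subset\{x<|S_n-t|\le2x\}
\subset\{|S_n-t|>x\}\subset\{\bar X_n\notin\Delta_x\}.
\end{equation}
For fixed $x$, the gaps $|\mu(t\pm x)-\mu(t)|$ have a positive minimum over $t$,
so Chebyshev's inequality gives uniform convergence in probability.

By \eqref{cramer}, the two outer events in \eqref{sand} have the same exponent,
and therefore all four do. By \eqref{quad} this exponent is
\[
\min_\pm\frac{(\mu(t\pm x)-\mu(t))^2}{2V(t)}+O(x^3)
=\frac{\mu'(t)^2}{2V(t)}\,x^2+o(x^2),
\]
uniformly in $t$. The coefficient of $x^2$ is continuous and equals $J_\theta/2$
at $\theta$.
\end{proof}

\subsection{The KMB bound}

\begin{prop}\label{p:T}
The sequence $\vec T$ constructed below is WC, and
$\ub(\vec T,\theta,\epsilon)\ge d(\epsilon)$ for all $\epsilon>0$.
\end{prop}

\head{Construction of $\vec T$} Let $s$ be the estimate given by $\vec S$ on the
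first $\lceil\sqrt n\,\rceil$ systems. Take compact sets
$K_1\subset K_2\subset\cdots$ with union $\Theta$. By Proposition \ref{p:S},
there are strictly increasing integers $n_j\ge j^3$ such that
\[
\Prob_t\{|s-t|>j^{-2}\}\le1/j\qquad(t\in K_j,\ n\ge n_j).
\]
For $n_j\le n<n_{j+1}$ put $\eta_n:=1/j$; the values $n<n_1$ play no role. Apply
the test $A(s,m,\eta_n)$ to the remaining $m:=n-\lceil\sqrt n\,\rceil$ systems.
Report $T_n:=s$ if it accepts, and $T_n:=\theta$ otherwise.

\begin{proof}
The event $|T_n-\theta|>\epsilon$ occurs only if $|s-\theta|>\epsilon$ and the
test accepts. Conditioning on $s$ and using \eqref{ta}, we get
\[
\Prob_\theta\{|T_n-\theta|>\epsilon\}\le e^{-m(d(\epsilon)-2\eta_n)}.
\]
Since $m/n\to1$ and $\eta_n\to0$, this gives the bound on $\ub$.

Now let $t$ be any true parameter. With probability tending to $1$, we have
$|s-t|\le\eta_n^2\le c_t\eta_n$. Since $\eta_n\ge n^{-1/3}$, we have
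$\eta_n\sqrt m\to\infty$, so by \eqref{tb} the test then accepts with probability
tending to $1$. Thus $\Prob_t\{|T_n-t|\le\eta_n^2\}\to1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:main}]
Propositions \ref{p:weak} and \ref{p:T} give the last sentence of the theorem,
and Lemma \ref{l:d} turns it into \eqref{wc}. Propositions \ref{p:strong} and
\ref{p:S} give \eqref{sc}.
\end{proof}

\begin{rem}\label{r:end}
Suppose that $\Theta$ is an interval containing an endpoint. Let $S_n$ report
that endpoint when $\bar X_n$ falls beyond its image. A side on which $t\pm x$ is
not an interior point then produces no error, and is omitted in the proof of
Proposition \ref{p:S}. In the upper bounds, move away from $\theta$ in an
available direction. Nothing else changes.
\end{rem}

\begin{rem}
For the last sentence of Theorem \ref{t:main}, Assumption 2 can be weakened to
injectivity of $t\mapsto\rho_t$, without which no WC sequence exists. For
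$n_j\le n<n_{j+1}$, estimate the matrix entries of the state by sample means on
the first $\lceil\sqrt n\,\rceil$ systems, and let $s$ be a point of $K_j$ whose
state is nearest to the result. For each $j$ this pilot is uniformly consistent
on $K_j$, by compactness, so the $n_j$ can be chosen as before.
\end{rem}

\section{Adaptive estimators and the order of limits}\label{s:order}

We now prove Theorem \ref{t:order}. Fix $\epsilon>0$ and $0<\eta<1$, and let $m$
be any integer so large that $2\gamma\le\eta/2$ in Lemma \ref{l:test}.

\head{Construction of $\vec U$} Let $s$ be the estimate given by $\vec S$ on the
first $\lceil\eta n\rceil$ systems. If $|s-\theta|\le\epsilon$, report $s$.
Otherwise apply $A(s,m,\eta)$ to each of the $N=(1-\eta)n/m+O(1)$ unused blocks
of size $m$. Report $s$ if at least $(1-\eta)N$ of these tests accept, and
$\theta$ if not. This estimator $U_n$ is $m$-adaptive.

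\begin{proof}[Proof of \eqref{ord1}]
Under any $t$, we have $|s-t|\le c_t\eta$ with probability tending to $1$. Given
such an $s$, the tests accept independently with probability at least
$1-\eta/2$. Chebyshev's inequality gives $\Prob_t\{U_n=s\}\to1$, so $\vec U$ is WC.

If $|t-\theta|\le\epsilon/2$ and $x\le\epsilon/4$, then $|s-t|\le2x$ forces
$U_n=s$. Therefore
\[
\{x<|s-t|\le2x\}\subset\{|U_n-t|>x\}\subset\{|s-t|>x\}.
\]
The outer events are the middle events of \eqref{sand}, for sample size
$\lceil\eta n\rceil$. Thus $\ub(\vec U,t,x)=\eta\,\ub(\vec S,t,x)$ for $t$ near
$\theta$ and small $x$, and $\vec U$ is SC at $\theta$.

Finally, \eqref{ta} and a union bound over the sets of accepting blocks give
\[
\Prob_\theta\{|U_n-\theta|>\epsilon\}\le2^Ne^{-(1-\eta)Nm(d(\epsilon)-2\eta)}.
\]
Hence $\ub(\vec U,\theta,\epsilon)\ge(1-\eta)^2(d(\epsilon)-2\eta)-(\log2)/m$.
Let $m\to\infty$ and then $\eta\to0$. The opposite inequality, also for $\beta$,
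is Proposition \ref{p:weak}.
\end{proof}

\begin{proof}[Proof of \eqref{ord2}]
The sequence $\vec S$ gives the lower bound. For the upper bound, let $p$ and $q$
be the outcome distributions of a finite POVM in the states $\sigma^{\otimes m}$
and $\rho_t^{\otimes m}$. Since $\sigma>0$, we have $q_j/p_j\to1$ as
$t\to\theta$, uniformly over all nonzero POVM elements. Also
$x\log x-x+1=(2+o(1))(\sqrt x-1)^2$ as $x\to1$. By Lemma \ref{l:aff}, the
classical relative entropy therefore satisfies
\[
\sum_jq_j\log\frac{q_j}{p_j}\le(4+o(1))(1-F(t)^m)
=m(t-\theta)^2\Bigl(\frac{J_\theta}{2}+o(1)\Bigr),
\]
uniformly in the POVM. The bound extends to arbitrary POVMs, since relative
entropy is a supremum over finite partitions. By the chain rule, the relative
entropy $H_n$ of the whole record of an $m$-adaptive estimator is at most
$\lceil n/m\rceil$ times this bound.

We finish with the classical argument for Bahadur's bound \cite{Bah}. The log-sum
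inequality gives $-\Prob_t(E)\log\Prob_\theta(E)\le H_n+\log2$ for every event
$E$. Take $E=\{|\hat\theta-\theta|>\epsilon\}$ and
$t=\theta+\epsilon+\epsilon^2$. Weak consistency gives $\Prob_t(E)\to1$, so
$\beta(\vec M,\theta,\epsilon)\le\epsilon^2(J_\theta/2+o(1))$, uniformly over
$m$-AWC sequences.
\end{proof}

\section*{Conclusions}

Both sides of the KMB bound come from one pair of typical projections, and the
SLD bound comes from the factorization $\rho_t=G_t\sigma G_t$ and Cram\'er's
theorem. The superefficient estimator is the ordinary SLD estimator followed by a
single test. We have worked in the finite-dimensional setting of the main theorem
of \cite{Hay}. Its separate statements on infinite-dimensional families and on
general separable measurements are not treated here.

\appendix
\section{Approaching the SLD bound at all points}

The sequence $\vec S$ depends on $\theta$. Hayashi \cite[Theorem 11]{Hay} also
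gave a two-stage estimator that approaches $J_t/2$ at all points, under a weakened
form of strong consistency. This is not needed above, but a variant of his
estimator has a short analysis and is SC at every point.

\begin{prop}
Suppose that Assumption 1 holds, that $J_t>0$ for all $t$, and that
$t\mapsto\rho_t$ has a continuous inverse (as it does under Assumption 2). For
each $\delta\in(0,1)$ there is a $1$-adaptive sequence that is SC at every
$t\in\Theta$, with $\alpha=\ua=(1-\delta)J_t/2$.
\end{prop}

\head{Construction} Measure each element of an orthonormal basis of the Hermitian
matrices on $\lfloor\delta n/k^2\rfloor$ systems. Let $R$ be the matrix whose
coordinates are the sample means, and choose $s\in\Theta$ minimizing
$\|\rho_s-R\|_2$ to within $1/n$. Measure $Y_s:=s\one+L_s/J_s$ on each remaining
system, and report the average.

\begin{proof}
Let $t$ range over a compact set $K$. The constants and the expansions in
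$\epsilon$ below are uniform on $K$. Since $\rho_t'\ne0$ and the inverse map is
continuous, $\|\rho_s-\rho_t\|_2$ is at least a positive constant times
$\min\{|s-t|,1\}$. It is also at most $2\|R-\rho_t\|_2+1/n$. Hoeffding's
inequality for the coordinates of $R$ gives $c>0$ with
\[
\Prob_t\{|s-t|>x\}\le e^{-ncx^2+o(n)}\qquad(0<x\le1).
\]
Choose $\ell$ with $c\ell^2\ge\max_KJ_t$. Then $|s-t|>\ell\epsilon$ has
probability at most $e^{-nJ_t\epsilon^2+o(n)}$.

Suppose $|s-t|\le\ell\epsilon$. Because $\Tr\rho_sL_s=0$ and
$\Tr\rho_s'L_s=J_s$, the observable $Y_s$ has mean $t+o(\epsilon)$ and variance
$1/J_t+o(1)$ in the state $\rho_t$. Hence
\[
\log\Tr\rho_te^{\pm J_t\epsilon(Y_s-t)}=J_t\epsilon^2/2+o(\epsilon^2),
\]
and Markov's inequality yields
$\ub\ge(1-\delta)J_t\epsilon^2/2-o(\epsilon^2)$. In particular, the sequence is WC.

For the reverse bound, fix $t$ and take $r_n\to0$ with
$\Prob_t\{|s-t|\le r_n\}\ge1/2$. Among the finitely many pilot values in this
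range, let $s_n$ minimize the conditional error probability. The total error
probability is at least half this minimum. Since $Y_{s_n}\to Y_t$, the moment
generating functions converge on $\mathbb R$. Under this condition, the
G\"artner--Ellis theorem \cite[Theorem 2.3.6]{DZ} says that \eqref{cramer} holds
for the averages of $Y_{s_n}$, with the mean and rate function of $Y_t$. By
\eqref{quad}, $\beta\le(1-\delta)J_t\epsilon^2/2+O(\epsilon^3)$.
\end{proof}

\end{document}
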